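\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\FF}{\mathcal F}
\newcommand{\CC}{\mathcal C}
\newcommand{\sz}{\operatorname{size}}
\newcommand{\lev}{\operatorname{lev}}

\begin{document}
\title{Nonlinear prediction in locally stationary time series}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how accurately the best \emph{nonlinear} predictor, based on the whole past, can be estimated in a physically dependent locally stationary time series with an unknown trend and an independent noise component. No Markov property, invertibility or smoothness in the innovations is assumed. With $q>2$ moments and a dependence measure of order $\chi^j$, the minimax excess mean squared error is
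\[
\exp\big\{-(q-2+o(1))\sqrt{2\log(1/\chi)\log n}\,\big\}.
\]
For the squared Hellinger error of the predictive density, $q-2$ is replaced by $q$, and this rate is attained without knowledge of $q$ and $\chi$. Under exponential moments the rate is polynomial. For bounded filters of finite order in Gaussian noise it is $n^{-2/3+o(1)}$, as for the estimation of the trend alone. In contrast, autoregressions of logarithmic order have only logarithmic accuracy, and so has every predictor if physical dependence is replaced by a mixing condition.
\end{abstract}

\section{Introduction}\label{sec1}

The forecast of $X_{m+1}$ with the smallest mean squared error is its conditional expectation given $X_1,\dots,X_m$, and prediction intervals with correct conditional coverage come from the conditional distribution. For stationary ergodic processes these objects can be estimated consistently, but without a uniform rate [see Ornstein (1978), Algoet (1992), Morvai et al.\ (1996)]. Long records also tend to change their structure over time. This is described by the locally stationary models of Dahlhaus (1997) and Zhou and Wu (2009), among others.

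The theory of prediction in such models is mostly linear. Giraud et al.\ (2015), Roueff and S\'anchez-P\'erez (2018), Kley et al.\ (2019) and Ding and Zhou (2023) fit time-varying autoregressions. Nonlinear methods use a fixed number of regressors [Vogt (2012)] or a transformation to a Gaussian series [Das and Politis (2021)]. Our starting point is the work of Dette and Wu (2020), who avoid autoregressive fitting. Their series is a smooth trend plus a general nonlinear filter of independent innovations, whose physical dependence measure in the sense of Wu (2005) decays geometrically. They estimate the best linear predictor from a banded covariance matrix, and they find the law of the prediction error when the filter is autoregressive.

In a nonlinear model the best linear predictor can be worse than the conditional expectation by a fixed amount. We therefore ask whether the conditional expectation itself can be learned in this generality. We study the model
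\begin{equation}\label{model}
X_{i,n}=\mu(i/n)+G(i/n,\FF_i)+\xi_i,\qquad i=1,\dots,n,
\end{equation}
where the trend $\mu$, the filter $G$ and the density of the independent noise $\xi_i$ are all unknown. The noise takes the place of the lower eigenvalue bound in the linear theory. The difficulty is that geometric physical dependence does not make the optimal predictor forget its past at a geometric rate. It may depend on far more than $\log n$ lags, whereas local averaging requires a sample size exponential in the number of lags.

The closest results concern stationary sequences. Sharan et al.\ (2018) showed that a window of length $\ell$ has Kullback--Leibler error $O(1/\ell)$ when the mutual information between past and future is bounded. With an estimated Markov model on a finite alphabet this gives the rate $1/\log n$. Han et al.\ (2024) found the optimal rates for renewal processes and for hidden Markov models with finitely many states. In \eqref{model} the hidden state ranges over an arbitrary space and enters through a merely measurable function. To our knowledge no uniform rate was known for this class, even under stationarity.

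We obtain the minimax rate, including the constant in its exponent. The main observation is that the probability of a stretch of a physically dependent series is, up to a small error, given by a product of Hilbert--Schmidt operators. Long products of such operators are very close to having low rank. This allows us to estimate the joint law of far more than $\log n$ consecutive observations.

Section \ref{sec2} states the assumptions and Section \ref{sec3} treats the estimation of joint distributions. The predictor and the main results are given in Section \ref{sec4}. Section \ref{sec5} shows what fails for autoregressions, under mixing conditions and without noise. The proofs are collected in Section \ref{sec6}.

\section{Locally stationary processes}\label{sec2}

Let $(\varepsilon_i)_{i\in\mathbb Z}$ be independent and identically distributed, with an unknown law on a Polish space, and put $\FF_i=(\dots,\varepsilon_{i-1},\varepsilon_i)$. Let $\FF_j^*$ be $\FF_j$ with $\varepsilon_0$ replaced by an independent copy. For a measurable filter $G$ define
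\[
\delta_q(G,j)=\sup_{t\in[0,1]}\|G(t,\FF_j)-G(t,\FF_j^*)\|_q ,
\]
where $\|Z\|_q=(\E|Z|^q)^{1/q}$. Given $q>2$, $\chi\in(0,1)$ and $M\ge1$, we denote by $\CC(q,\chi,M)$ the class of all models \eqref{model} which satisfy the following conditions for all $s,t\in[0,1]$.
\begin{description}
\item[(M)] $|\mu(t)|\le M$ and $|\mu(t)-\mu(s)|\le M|t-s|$.
\item[(L1)] $\E G(t,\FF_0)=0$ and $\|G(t,\FF_0)\|_q\le M$.
\item[(L2)] $\|G(t,\FF_0)-G(s,\FF_0)\|_1\le M|t-s|$.
\item[(L3)] $\delta_q(G,j)\le M\chi^j$ for all $j\ge0$.
\item[(E)] The $\xi_i$ are centered, independent and identically distributed, and independent of the innovations. Moreover $\|\xi_0\|_q\le M$, and $\xi_0$ has a density $f$ of total variation at most $M$.
\end{description}
The first four conditions follow, for some $M$, from conditions (M1) and (L1)--(L3) of Dette and Wu (2020). Condition (E) implies their condition (E1), which bounds the eigenvalues of the covariance matrix away from zero. For a Gaussian vector, (E1) says precisely that a white noise component can be split off. Thus (E) is a distributional version of (E1).

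\begin{example}
(a) Suppose that returns have the form $r_i=\sigma_iz_i$, where the $z_i$ are independent and identically distributed and independent of the volatility. Then $\log|r_i|$, the quantity forecast in the application of Dette and Wu (2020), has the noise component $\log|z_i|-\E\log|z_i|$.

(b) If $\mu(i/n)+G(i/n,\FF_i)$ is integer valued, no noise has to be assumed. The statistician can add uniform noise on $(-1/2,1/2)$ without losing information. Count and categorical series are covered in this way.
\end{example}

For some statements we add exponential moments:
\begin{description}
\item[(T)] $\delta_p(G,j)\le Mp\chi^j$ for all $p\ge2$ and $j\ge0$.
\end{description}

We observe $X_1,\dots,X_m$, where $n/2\le m<n$ and the second index is omitted. All results are uniform in $m$. We write $X_i^j=(X_i,\dots,X_j)$ and
\[
\lambda=\log(1/\chi),\qquad b_n=\sqrt{2\lambda\log n},\qquad d=\lceil\log^2n\rceil,\qquad N=\lfloor n^{1/3}\rfloor .
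\]
The stationary process obtained by freezing time at $u=m/n$ is
\begin{equation}\label{frozen}
Y_i=S_i+\xi_i,\qquad S_i=\mu(u)+G(u,\FF_i).
\end{equation}
The density of $Y_1^\ell$ is $g_\ell(y)=\E\prod_{i\le\ell}f(y_i-S_i)$. A filter has \emph{order} $a$ if $G(t,\FF_i)$ depends only on $t$ and $\varepsilon_{i-a},\dots,\varepsilon_i$.

\section{Estimation of joint distributions}\label{sec3}

In nonlinear prediction $g_\ell$ plays the role of the covariance matrix. Even on a finite alphabet, empirical frequencies recover it only for $\ell$ of order $\log n$ [see Marton and Shields (1994)]. We use instead a sieve of matrix products, modelled on the observable operator representation of hidden Markov models [Jaeger (2000), Hsu et al.\ (2012)].

A \emph{letter} is a half-open dyadic interval $w$ of length $2^{-\lev(w)}\le1$. If $w\subset[z,z+1)$ with $z\in\mathbb Z$, put
\[
\sz(w)=\lev(w)\log2+\log(1+|z|),
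\]
and let $\psi_w$ be the uniform density on $w$. Fix positive integers $B,J,L,r$ with $J\ge2$, and let $\ell=BJ$. A \emph{word} $\omega$ consists of $B$ letters. Its size is the sum of their sizes, and $\psi_\omega$ is the corresponding product density on $\R^B$. A pair of words is \emph{admissible} if their sizes add up to at most $L$. Let $K$ be the number of admissible pairs. For $x_1,\dots,x_J\in\R^B$ define
\begin{equation}\label{sieve}
\phi_\theta(x_1,\dots,x_J)=\sum_{\omega_1,\dots,\omega_J}
\alpha_{\omega_1}^\top A_{\omega_1\omega_2}\cdots A_{\omega_{J-1}\omega_J}\beta_{\omega_J}\prod_{j=1}^J\psi_{\omega_j}(x_j).
\end{equation}
The sum runs over the sequences in which all consecutive pairs are admissible. The parameter $\theta$ lists the vectors $\alpha_\omega,\beta_\omega\in\R^r$ and the matrices $A_{\omega\omega'}\in\R^{r\times r}$. It has at most $3Kr^2$ coordinates, which we take to be rational. The function $\phi_\theta$ may have negative values.

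We fit \eqref{sieve} by the minimum distance method of Yatracos (1985). Let $\PP_R$ be the empirical distribution of the $R$ blocks of $\ell$ consecutive observations that end at the times
\[
m-N-d-i(\ell+d),\qquad i=0,\dots,R-1 .
\]
Let $\mathcal A$ be the class of all sets $\{\phi_\theta>\phi_{\theta'}\}$, and put
\[
\Delta(\theta)=\sup_{A\in\mathcal A}\Big|\int_A\phi_\theta-\PP_R(A)\Big| .
\]
Let $\hat\theta$ be the first parameter, in a fixed enumeration, with $\Delta(\hat\theta)\le\inf\Delta+1/n$. The estimator $\hat g^\nu$ is the normalized positive part of $\phi_{\hat\theta}$. If this part vanishes, we use a product of Cauchy densities. The index $\nu=(B,J,L,r,R)$ ranges over
\[
\mathcal I_n=\{\nu\in\{1,\dots,n\}^5:\ J\ge2,\ R(BJ+d)\le n/4\}.
\]

\begin{theorem}\label{thm1}
Let $\delta,\eta\in(0,1)$.

(a) There are indices $\nu=\nu_n\in\mathcal I_n$ with $\ell\ge\exp\{(1-\delta)qb_n\}$ such that, for all large $n$ and all models in $\CC(q,\chi,M)$,
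\[
\PP\big(\|\hat g^\nu-g_\ell\|_{L^1}>\eta\big)\le1/n .
\]

(b) On the subclass satisfying (T) the same holds with $\ell\ge n^c$, where $c>0$ depends only on $q,\chi,M$.
\end{theorem}

\section{Prediction}\label{sec4}

Let $p^*$ be the conditional density of $X_{m+1}$ given $X_1^m$, and let $X^*=\E(X_{m+1}\mid X_1^m)$. Both refer to the actual non-stationary process and to its entire observed past. With $h^2(p,p')=\int(\sqrt p-\sqrt{p'})^2$, the minimax risks over a class $\CC$ are
\[
\mathcal H_n(\CC)=\inf_{\tilde p}\sup_{\CC}\E h^2(\tilde p,p^*),\qquad
\mathcal R_n(\CC)=\inf_{\tilde X}\sup_{\CC}\E(\tilde X-X^*)^2 .
\]
The infima run over all densities and all forecasts computed from $X_1^m$. Note that $\E(\tilde X-X^*)^2$ is the mean squared prediction error of $\tilde X$ minus that of $X^*$.

An estimate of $g_\ell$ with a fixed $L^1$ error may be useless after an atypical stretch of data. We therefore allow it to skip observations and to restart, as in the switching mixtures of Willems (1996) and Herbster and Warmuth (1998). Let $\gamma(x)=1/(\pi(1+x^2))$. For a density $\hat g$ on $\R^\ell$, let $\hat g_j$ be the marginal density of the first $j$ coordinates. For $j>\ell$ we append factors $\gamma$. Define a density on $\R^N$ by
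\begin{equation}\label{restart}
Q_{\hat g}(x)=\Big(1+\frac1N\Big)^{-N}\sum_{D\subset\{1,\dots,N\}}N^{-|D|}\prod_{i\in D}\gamma(x_i)\prod_I\hat g_{|I|}(x_I),
\end{equation}
where $I$ runs over the maximal intervals of $\{1,\dots,N\}\setminus D$. Let $Q$ be the average of $Q_{\hat g^\nu}$ over $\nu\in\mathcal I_n$. Write $Q(\cdot\mid x_1^j)$ for its conditional density of coordinate $j+1$ given the first $j$ coordinates. The predictive density and the point forecast are
\begin{equation}\label{pred}
\hat p=\frac1N\sum_{j=0}^{N-1}Q(\cdot\mid X_{m-j+1}^m),\qquad
\hat X_T=\int_{-T}^Tx\,\hat p(x)\,dx .
\end{equation}
Averaging over the length of the past is a device of Yang and Barron (1999), used for dependent data by Han et al.\ (2024). The density $\hat p$ involves no tuning parameter.

\begin{theorem}\label{thm2}
Let $q>2$, $\chi\in(0,1)$ and $M\ge M_0:=50/(\chi(1-\chi))$. For $\CC=\CC(q,\chi,M)$,
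\begin{align}
\mathcal H_n(\CC)&=\exp\big\{-(q+o(1))\sqrt{2\log(1/\chi)\log n}\,\big\},\label{rateH}\\
\mathcal R_n(\CC)&=\exp\big\{-(q-2+o(1))\sqrt{2\log(1/\chi)\log n}\,\big\}.\label{rateR}
\end{align}
The upper bounds hold for every $M$. They are attained by $\hat p$ and by $\hat X_T$ with $T=e^{b_n}$. The lower bounds hold already for stationary processes.
\end{theorem}

In particular, more smoothness in time does not change these rates. Since $|\int_A(\hat p-p^*)|\le h(\hat p,p^*)$ for every set $A$, we also obtain prediction intervals with conditional coverage.

\begin{corollary}
Let $\hat I$ be any interval computed from the data with $\int_{\hat I}\hat p=1-\alpha$. Then, uniformly over $\CC(q,\chi,M)$,
\[
\E\big(\PP(X_{m+1}\in\hat I\mid X_1^m)-(1-\alpha)\big)^2\le e^{-(q+o(1))b_n}.
\]
\end{corollary}

\begin{remark}
The proofs explain the constant as follows. An event of probability $e^{-qb}$ can lift the series to height $e^b$, from which it relaxes at rate $\chi$. Such an excursion can follow about $\prod_{j\le b/\lambda}e^{b-\lambda j}\approx e^{b^2/(2\lambda)}$ distinguishable paths. This number reaches the sample size at $b=b_n$. Smaller excursions can be learned, and larger ones cannot.
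\end{remark}

Lighter tails lead to faster rates. For $a\ge1$ let $\mathcal G(a,M)$ be the class of models \eqref{model} with standard normal noise and a filter of order $a$, such that $t\mapsto\mu(t)+G(t,\cdot)$ is bounded by $M$ and $M$-Lipschitz for every value of the innovations.

\begin{theorem}\label{thm3}
(a) On the subclass of $\CC(q,\chi,M)$ satisfying (T), the same density $\hat p$ satisfies $\sup\E h^2(\hat p,p^*)=O(n^{-c})$ for some $c>0$. With $T=n^{c/q}$, the risk of $\hat X_T$ is $O(n^{-c(1-2/q)})$.

(b) For every fixed $a$ and $M$,
\[
\mathcal H_n(\mathcal G(a,M))=n^{-2/3+o(1)},\qquad \mathcal R_n(\mathcal G(a,M))=n^{-2/3+o(1)}.
\]
\end{theorem}

The exponent $2/3$ is that of a Lipschitz trend in white noise. An unknown measurable function of any fixed number of unobserved innovations therefore costs only a factor $n^{o(1)}$.

\begin{remark}
These results describe what is statistically possible. We do not claim that $\hat p$ can be computed efficiently, or that $c$ in Theorem \ref{thm3}(a) is optimal. The lower bounds in Theorem \ref{thm2} use uniform noise. For a prescribed noise law with unbounded support the constants may be better.
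\end{remark}

\section{Autoregression, mixing and the role of the noise}\label{sec5}

\begin{proposition}\label{neg}
There is a constant $c>0$ such that the following holds for all large $n$.

(a) Let $M\ge M_0$ and $1\le p<m/2$. For some stationary process in $\CC(q,\chi,M)$, every measurable function $F$ satisfies
\[
\E\big(F(X_{m-p+1}^m)-X^*\big)^2\ge c\,p^{-(q-2)/q}.
\]

(b) Let $\CC$ consist of the processes $S_i+\xi_i$, where $S$ is stationary and $1$-dependent with values in $\{\pm1,\pm2\}$, and the noise is uniform on $(-1/2,1/2)$. Then $\mathcal R_n(\CC)\ge c/\log^2n$.

(c) Let $\CC$ consist of the stationary processes $X_i=G(\varepsilon_{i-1},\varepsilon_i)$ that are bounded by $3$, centered and uncorrelated, with variance at least $1$. Then $\mathcal R_n(\CC)\ge c$.
\end{proposition}

By (a), an autoregression of order $O(\log n)$ has only logarithmic accuracy, even if its regression function is known. The rate \eqref{rateR} requires at least $e^{(q+o(1))b_n}$ lags.

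The processes in (b) are bounded and satisfy (E), and all their mixing coefficients vanish from lag $2$ on. Nevertheless the minimax risk is at best logarithmic. Thus Theorems \ref{thm2} and \ref{thm3} rest on the representation by independent innovations, and no mixing rate can replace (L3).

Part (c) shows that under the assumptions of Dette and Wu (2020) alone, including (E1), no predictor is uniformly consistent for $X^*$. Some condition such as (E) is necessary.

\section{Appendix: Proofs}\label{sec6}

The letters $C,c$ denote positive constants which depend only on the parameters of the class and may change from line to line. We assume throughout that $n$ is large.

\subsection{Some auxiliary results}

We begin with three elementary facts.

\emph{Perturbation.} Condition (E) gives $f\le M$ and $\|f(\cdot-s)-f(\cdot-s')\|_{L^1}\le M|s-s'|$. Let $S,S'$ be finite vectors of functions of the innovations. By conditioning on the innovations, the laws of $(\varepsilon,S+\xi)$ and $(\varepsilon,S'+\xi)$ have $L^1$ distance at most
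\begin{equation}\label{pert}
M\sum_i\E|S_i-S_i'| .
\end{equation}

\emph{Truncation.} Let $G^{(a)}(t,\FF_i)=\E(G(t,\FF_i)\mid\varepsilon_{i-a}^i)$ and $G^{(-1)}=0$. The difference $G^{(j)}-G^{(j-1)}$ at $(t,\FF_j)$ equals $\E(G(t,\FF_j)-G(t,\FF_j^*)\mid\varepsilon_0^j)$. Hence
\begin{equation}\label{trunc}
\|G^{(j)}-G^{(j-1)}\|_p\le\delta_p(G,j),\qquad\|G-G^{(a)}\|_1\le C\chi^a .
\end{equation}
By Jensen's inequality, truncation preserves (L1)--(L3) and (T). By \eqref{pert}, replacing $G$ by $G^{(d)}$ changes the law of $X_1^n$, and each $g_\ell$ with $\ell\le n$, by at most $n^{-2}$ in $L^1$.

\emph{Conditional densities.} Suppose that the laws of $(Z,X)$ and $(Z',X')$ have $L^1$ distance $\epsilon$, and let $p,p'$ be the conditional densities of the second component. The triangle inequality gives
\begin{equation}\label{cond1}
\E\|p(\cdot\mid Z)-p'(\cdot\mid Z)\|_{L^1}\le2\epsilon .
\end{equation}
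Since $h$ is a metric and $h^2$ is bounded by the $L^1$ distance, every family of densities $\tilde p_z$ satisfies
\begin{equation}\label{cond2}
\E h^2(\tilde p_Z,p(\cdot\mid Z))\le2\,\E h^2(\tilde p_{Z'},p'(\cdot\mid Z'))+8\epsilon .
\end{equation}

Next we use the noise to pass to a countable alphabet without any error. The dyadic decomposition is of the kind used by Li and El Gamal (2017).

\begin{proposition}\label{letters}
There are distributions $\pi_s$ on the letters, measurable in $s\in\R$, such that $f(\cdot-s)=\sum_w\pi_s(w)\psi_w$ in $L^1$ and $\pi_s(\lev>j)\le M2^{-j}$ for all $j\ge0$.
\end{proposition}

\begin{proof}
Take $f$ right-continuous. On each letter of level $j$, let $f_j$ equal the infimum of $f(\cdot-s)$ over that letter, and let $f_{-1}=0$. The $f_j$ increase. The oscillations of $f(\cdot-s)$ over these letters add up to at most $M$, so that $\int(f(\cdot-s)-f_j)\le M2^{-j}$. Put $\pi_s(w)=\int_w(f_j-f_{j-1})$ with $j=\lev(w)$.
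\end{proof}

The process \eqref{frozen} can thus be generated in two steps. Given the innovations, draw independent letters $W_i\sim\pi_{S_i}$. Then draw independent $Y_i\sim\psi_{W_i}$. The next result bounds the total size of the letters, and is the source of the constant in Theorem \ref{thm2}.

\begin{proposition}\label{typical}
Consider a model in $\CC(q,\chi,M)$ with a filter of order $a\le B$.

(a) If $2\le b\le B$, then with probability at least $1-9e^{-qb}$,
\[
\sum_{i=1}^{2B}\sz(W_i)\le\frac{b^2}{2\lambda}+CB\log B .
\]

(b) Under (T), this sum is at most $CB$ with probability at least $1-3e^{-B}$.
\end{proposition}

\begin{proof}
As $Y_i\in W_i$, we have $\sz(W_i)\le\lev(W_i)+\log(2+|Y_i|)$. Given the innovations, the levels are independent with uniformly geometric tails. Their sum is therefore at most $CB$ with probability at least $1-e^{-qB}$. Write
\[
D_{ij}=G^{(j)}(u,\FF_i)-G^{(j-1)}(u,\FF_i),\qquad 1\le i\le2B,\quad 0\le j\le a .
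\]

(a) In this part we add $\mu(u)+\xi_i$ to $D_{i0}$. Then $Y_i=\sum_jD_{ij}$ and $\|D_{ij}\|_q\le3M\chi^j$. Let $\Lambda=3M(4qB^3)^{1/q}$, and give the interval $I=[i-j,i]$ the weight
\[
Z_I=\log^+\frac{|D_{ij}|}{\Lambda\chi^j}.
\]
There are at most $4B^2$ such intervals. Disjoint intervals have independent weights, and $\PP(Z_I>z)\le e^{-qz}/(4qB^3)$ for $z\ge0$. With $q'=q-1/b$, integration yields
\[
\E\big(e^{q'Z_I}\mathbf 1(Z_I>0)\big)\le\frac{qb}{4qB^3}\le\frac1{4B^2}.
\]
Let $T$ be the largest total weight of a family of disjoint intervals. A maximizing family can be chosen with positive weights only. Summing over all families gives
\[
\E e^{q'T}\le\big(1+1/(4B^2)\big)^{4B^2}\le e,\qquad\text{so that}\quad\PP(T>b)\le e^{2-qb}.
\]

Suppose now that $T\le b$. Let $T_i$ be the largest weight of a disjoint family contained in $(-\infty,i]$. Then $Z_{[i-j,i]}\le T_i-T_{i-j-1}$, and hence
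\[
|Y_i|\le(a+1)\Lambda e^{H_i},\qquad H_i:=\max_{j\ge0}(T_i-T_{i-j-1}-\lambda j)\in[0,T_i].
\]
The $H_i$ obey the queueing recursion $H_{i+1}=(H_i-\lambda)^++T_{i+1}-T_i$. The numbers $U_i=H_i+T-T_i$ therefore satisfy
\[
H_i\le U_i\le b,\qquad U_{i+1}=U_i-\min(H_i,\lambda).
\]
At the $(j+1)$th index $i\ge1$ with $H_i\ge\lambda$ we thus have $H_i\le b-\lambda j$. Consequently
\[
\sum_{i=1}^{2B}H_i\le2B\lambda+\sum_{j\ge0}(b-\lambda j)^+\le2B\lambda+b+\frac{b^2}{2\lambda}.
\]
Since $\log(2+|Y_i|)\le H_i+C\log B$ and $e^2+1<9$, part (a) follows.

(b) By (T) and \eqref{trunc}, $\E\exp\{c|D_{ij}|/\chi^j\}\le2$ for some $c>0$. For fixed $j$, split the indices $i$ into $j+1$ residue classes. Within a class the $D_{ij}$ are independent. Give each class the weight $\chi^j/s_0$, where $s_0=\sum_{j\ge0}(j+1)\chi^j$. Convexity of the exponential function gives
\[
\E\exp\Big\{\frac c{s_0}\sum_{i,j}|D_{ij}|\Big\}\le2^{2B}.
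\]
So $\sum_i|S_i|\le CB$ with probability at least $1-e^{-B}$. The same holds for $\sum_i\log(2+|\xi_i|)$, because $\E\prod_i(2+|\xi_i|)\le C^B$. It remains to note that $\log(2+|Y_i|)\le|S_i|+\log(2+|\xi_i|)$.
\end{proof}

For $0<t\le1$ we have $\sum_we^{-(1+t)\sz(w)}=\sum_{j\ge0}2^{-tj}\sum_z(1+|z|)^{-1-t}\le C/t^2$. The number of admissible pairs therefore satisfies
\begin{equation}\label{count}
K\le e^{(1+t)L}(C/t^2)^{2B}.
\end{equation}

The following approximation is the central step. The operator representation of two-block factors with which it begins is classical [Aaronson et al.\ (1989), de Valk (1993)].

\begin{proposition}\label{rank}
Let the filter have order $a\ge1$, and let $B=(k+2)a$ with $k\ge1$. Suppose that $\PP(\sum_{i\le2B}\sz(W_i)>L)\le\epsilon$, and let
\begin{equation}\label{rchoice}
r=k\big\lceil(KJ^2)^{2/k}\big\rceil .
\end{equation}
Then $\|\phi_\theta-g_\ell\|_{L^1}\le J\epsilon+3/J$ for some rational $\theta$.
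\end{proposition}

\begin{proof}
Let $U_j=(\varepsilon_{(j-1)a+1},\dots,\varepsilon_{ja})$, and let $P_U$ be its law. For a string $v$ of $a$ letters put
\[
T_v(x,y)=\PP(W_1^a=v\mid U_0=x,\,U_1=y).
\]
These kernels take values in $[0,1]$ and sum to one. As operators on $L^2(P_U)$ they have Hilbert--Schmidt norm at most one. Their singular values thus satisfy $s_{j+1}(T_v)\le j^{-1/2}$.

For a word $\omega=(v_0,\dots,v_{k+1})$, the probability of $W_1^B=\omega$ given $U_0=x$ and $U_{k+2}=y$ is
\[
T_\omega(x,y)=\big\langle T_{v_0}(x,\cdot),\,O_\omega T_{v_{k+1}}(\cdot,y)\big\rangle,\qquad O_\omega=T_{v_1}\cdots T_{v_k}.
\]
The inequality $s_{i+j+1}(O O')\le s_{i+1}(O)s_{j+1}(O')$ and \eqref{rchoice} give $s_{r+1}(O_\omega)\le1/(KJ^2)$. Replace $O_\omega$ by the first $r$ terms of its singular value decomposition. The two outer functions have $L^2$ norm at most one for every $x$ and $y$. We thus obtain bounded $\R^r$-valued functions $\mathbf a_\omega,\mathbf b_\omega$ such that $\tilde T_\omega(x,y)=\mathbf a_\omega(x)^\top\mathbf b_\omega(y)$ satisfies
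\[
\sup_{x,y}|T_\omega(x,y)-\tilde T_\omega(x,y)|\le1/(KJ^2).
\]

Let $\Omega$ be the set of words of size at most $L$. There is a word of size zero, so $|\Omega|\le K$. Pointwise, $\sum_\Omega T_\omega\le1$ and $\sum_\Omega|T_\omega-\tilde T_\omega|\le J^{-2}$. With $U_j'=U_{j(k+2)}$, the probability of the sequence $\omega_1,\dots,\omega_J$ is $\E\prod_jT_{\omega_j}(U_{j-1}',U_j')$. Expanding the product of the terms $T+(\tilde T-T)$ shows that
\[
\sum_{\Omega^J}\Big|\E\prod_jT_{\omega_j}(U_{j-1}',U_j')-\E\prod_j\tilde T_{\omega_j}(U_{j-1}',U_j')\Big|\le(1+J^{-2})^J-1\le\frac2J .
\]
By independence of the $U_j'$, the second expectation is the coefficient in \eqref{sieve} for
\[
\alpha_\omega=\E\,\mathbf a_\omega(U_0),\qquad
A_{\omega\omega'}=\E\,\mathbf b_\omega(U_0)\mathbf a_{\omega'}(U_0)^\top,\qquad
\beta_\omega=\E\,\mathbf b_\omega(U_0).
\]
The sequences omitted from \eqref{sieve} have total probability at most $J\epsilon$. Mixing with the densities $\psi_\omega$ does not increase the $L^1$ distance. Finally, the sum \eqref{sieve} is finite, so a rational approximation of $\theta$ costs at most $1/J$.
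\end{proof}

The last auxiliary result turns a constant $L^1$ error on blocks of length $\ell$ into an error of nearly $1/\ell$ per observation.

\begin{proposition}\label{boost}
Let the filter have order $d$, and let $\hat g$ be a fixed density with $\|\hat g-g_\ell\|_{L^1}\le1/2$. Let $g_N(\cdot\mid\FF_0)$ be the conditional density of $Y_1^N$ given $\FF_0$. Then, for any $N\le n$,
\[
\E\log\frac{g_N(Y_1^N\mid\FF_0)}{Q_{\hat g}(Y_1^N)}\le Cd\,(1+N/\ell)\log n .
\]
\end{proposition}

\begin{proof}
We select a single term of \eqref{restart}. Discard the positions $1,\dots,d$ and start a run at $d+1$. For a run starting at $s$, let $\tau$ be the first $j\le\ell$ with
\[
\hat g_j(Y_s^{s+j-1})<\tfrac12g_j(Y_s^{s+j-1}),
\]
and let $\tau=\ell+1$ if there is none. Keep the first $\tau-1$ positions, discard the next $d+1$, and start a new run at $s+\tau+d$.

The time $s+\tau-1$ is a stopping time for the independent pairs $(\varepsilon_i,\xi_i)$, and the new run depends only on later pairs. The successive values of $\tau$ are therefore independent and identically distributed. Regard $A=\{\tau\le\ell\}$ as a subset of $\R^\ell$. Splitting it according to the value of $\tau$ gives $\int_A\hat g\le\frac12\int_Ag_\ell$. Hence $\PP(A)\le\|\hat g-g_\ell\|_{L^1}\le1/2$. The number $\kappa$ of runs that start in $\{1,\dots,N\}$ is thus dominated by a sum of $\lceil N/\ell\rceil$ geometric variables with parameter $1/2$. In particular $\|\kappa\|_2\le3\lceil N/\ell\rceil$.

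Let $D$ be the set of discarded positions in $\{1,\dots,N\}$, so that $|D|\le(d+1)(\kappa+1)$. Fix a possible value of $D$. The signals $S_i$ on the different kept intervals $I$ are independent of each other and of $\FF_0$. Bounding $f$ at the discarded positions gives, for every $y\in\R^N$,
\[
g_N(y\mid\FF_0)=\E\Big(\prod_{i\le N}f(y_i-S_i)\,\Big|\,\FF_0\Big)\le M^{|D|}\prod_Ig_{|I|}(y_I).
\]
As this bound is pointwise, it may be used with the random $D$. On kept intervals $g_{|I|}(Y_I)\le2\hat g_{|I|}(Y_I)$. Therefore
\[
\log\frac{g_N(Y_1^N\mid\FF_0)}{Q_{\hat g}(Y_1^N)}\le1+\kappa\log2+|D|\log\Big(\pi MN\big(1+\max_{i\le N}Y_i^2\big)\Big).
\]
Since $\PP(\max_i|Y_i|>y)\le CN/y^2$, the last logarithm has $L^2$ norm at most $C\log n$. The Cauchy--Schwarz inequality completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm1}}

At a cost of $n^{-2}$ we may assume that $G$ has order $d$. The $R$ blocks are then independent. Let $e_0$ be the largest $L^1$ distance between the density of a block and $g_\ell$. By \eqref{pert}, (M) and (L2),
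\begin{equation}\label{drift}
e_0\le C\ell\,(N+R(\ell+d))/n .
\end{equation}

We use the bound of Warren (1968), in the form given by Goldberg and Jerrum (1995): $v$ real polynomials of degree at most $j$ in $s\le v$ variables have at most $(8ejv/s)^s$ sign patterns. For fixed $x$, the difference $\phi_\theta(x)-\phi_{\theta'}(x)$ is a polynomial of degree at most $J+1$ in at most $6Kr^2$ variables. So $\mathcal A$ has Vapnik--Chervonenkis dimension at most $CKr^2\log n$.

Symmetrization, Sauer's lemma and the bounded differences inequality require only independence of the blocks [see Devroye and Lugosi (2001)]. They show that, with probability at least $1-n^{-2}$,
\[
e_1:=\sup_{A\in\mathcal A}\Big|\PP_R(A)-\int_Ag_\ell\Big|\le e_0+C\sqrt{Kr^2\log^2n/R}.
\]
For every $\theta$ we have $\Delta(\theta)\le\|\phi_\theta-g_\ell\|_{L^1}+e_1$. Integrating over the sets $\{\phi_{\hat\theta}>\phi_\theta\}$ and $\{\phi_\theta>\phi_{\hat\theta}\}$ gives $\|\phi_{\hat\theta}-\phi_\theta\|_{L^1}\le2\Delta(\hat\theta)+2\Delta(\theta)$. Passing to the normalized positive part at most doubles the distance to a density. On the above event, therefore,
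\begin{equation}\label{oracle}
\|\hat g^\nu-g_\ell\|_{L^1}\le C\Big(\inf_\theta\|\phi_\theta-g_\ell\|_{L^1}+e_0+\sqrt{Kr^2\log^2n/R}\Big).
\end{equation}

We take $B=(k+2)a$ and $r$ as in \eqref{rchoice}, and apply Propositions \ref{typical} and \ref{rank} to $G^{(a)}$. Together with \eqref{pert} and \eqref{trunc} this gives
\begin{equation}\label{approx}
\inf_\theta\|\phi_\theta-g_\ell\|_{L^1}\le C\ell\chi^a+J\epsilon+3/J .
\end{equation}

(a) Put $b=(1-\delta)b_n$ and
\[
a=\lceil2qb/\lambda\rceil,\quad k=\lceil\sqrt b\,\rceil,\quad J=\lceil e^{qb}/b\rceil,\quad
L=\Big\lceil\frac{b^2}{2\lambda}+CB\log B\Big\rceil,\quad R=\lceil n^{1-\delta}\rceil .
\]
Then $b\le B=O(b^{3/2})$ and $e^{qb}\le\ell=n^{o(1)}$. We may take $\epsilon=9e^{-qb}$, so the right-hand side of \eqref{approx} tends to zero. By \eqref{count} with $t=1/L$,
\[
\log K\le\frac{b^2}{2\lambda}+O(b^{3/2}\log b)=\big((1-\delta)^2+o(1)\big)\log n .
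\]
Moreover $\log r=O(b^{3/2})=o(\log n)$. Hence $\nu\in\mathcal I_n$, and all terms in \eqref{oracle} tend to zero.

(b) Put $b=c\log n$, $a=\lceil2b(1+1/\lambda)\rceil$, $k=1$, $J=\lceil e^b\rceil$, $L=\lceil CB\rceil$ and $R=\lceil\sqrt n\,\rceil$. We may take $\epsilon=3e^{-B}$, and again the right-hand side of \eqref{approx} tends to zero. By \eqref{count} with $t=1$, both $Kr^2$ and $\ell$ are at most $e^{C'b}$, where $C'$ does not depend on $c$. For $c=1/(8C')$ all terms in \eqref{oracle} tend to zero. \qed

\subsection{Proof of Theorem \ref{thm2}}

\emph{Upper bounds.} By \eqref{cond2} we may assume that $G$ has order $d$. For $0\le j<N$ let
\[
Z_j=(\varepsilon_{m-j-d+1}^{m-j},\,X_{m-j+1}^m),
\]
and let $p_j$ be the conditional density of $X_{m+1}$ given $Z_j$. Given the innovations in $Z_j$, the vectors $X_1^{m-j}$ and $X_{m-j+1}^{m+1}$ are independent. Hence $p^*=\E(p_j\mid X_1^m)$. Since $h^2$ is convex in each argument,
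\begin{equation}\label{convex}
\E h^2(\hat p,p^*)\le\frac1N\sum_{j=0}^{N-1}\E h^2\big(Q(\cdot\mid X_{m-j+1}^m),\,p_j\big).
\end{equation}

The density $Q$ depends only on $X_1^{m-N-d}$, so it is independent of each $(Z_j,X_{m+1})$. We may therefore fix it on the right-hand side. Let $\nu$ be the index of Theorem \ref{thm1} with $\eta=1/2$. Outside an event of probability $1/n$ we have $\|\hat g^\nu-g_\ell\|_{L^1}\le1/2$.

By \eqref{pert}, the law of $(Z_j,X_{m+1})$ is within $CN^2/n$ of the law of $(\varepsilon_{1-d}^0,Y_1^j,Y_{j+1})$. Let $p_j'$ be the conditional density of $Y_{j+1}$ given $\varepsilon_{1-d}^0$ and $Y_1^j$. Now $h^2$ is at most the Kullback--Leibler divergence, and $Q\ge n^{-5}Q_{\hat g^\nu}$. The chain rule and Proposition \ref{boost} give
\begin{equation}\label{chain}
\sum_{j=0}^{N-1}\E h^2\big(Q(\cdot\mid Y_1^j),p_j'\big)\le\E\log\frac{g_N(Y_1^N\mid\FF_0)}{Q(Y_1^N)}\le C\Big(1+\frac N\ell\Big)\log^3n .
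\end{equation}
Applying \eqref{cond2} to each term of \eqref{convex}, we conclude that
\begin{equation}\label{risk}
\E h^2(\hat p,p^*)\le C\Big(\frac1\ell+\frac1N\Big)\log^3n+\frac{CN^2}n\le C\Big(\frac1\ell+n^{-1/3}\Big)\log^3n .
\end{equation}
As $\delta$ in Theorem \ref{thm1}(a) is arbitrary, this proves the upper bound in \eqref{rateH}.

For any predictive density $\tilde p$ with truncated mean $\tilde X_T$,
\[
|\tilde X_T-X^*|\le2T\,h(\tilde p,p^*)+\E\big(|X_{m+1}|\mathbf 1(|X_{m+1}|>T)\mid X_1^m\big).
\]
Therefore
\begin{equation}\label{convert}
\E(\tilde X_T-X^*)^2\le8T^2\,\E h^2(\tilde p,p^*)+CT^{2-q}.
\end{equation}
With $T=e^{b_n}$ we obtain the upper bound in \eqref{rateR}. Optimizing over $T$ also gives $\mathcal R_n\le C\mathcal H_n^{1-2/q}$. It thus remains to prove the lower bound in \eqref{rateR}.

\medskip
\emph{Lower bound.} We construct a process in which a hidden sign can be tracked over a long period, but only by someone who knows the effect of each large excursion. Fix $\delta>0$ and put
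\[
b=(1+\delta)b_n,\quad a=\lfloor b/\lambda\rfloor,\quad\rho=e^{-qb},\quad A=\lfloor e^b\rfloor,\quad
\mathcal V=\prod_{j=0}^{a-1}\{1,\dots,\lfloor e^{b-\lambda j}\rfloor\}.
\]
Then $\log|\mathcal V|=b^2/(2\lambda)+O(b)$, so that $|\mathcal V|\ge2n$.

The innovation $\varepsilon_i$ has four independent components. These are a uniform sign $\zeta_i$, two Bernoulli$(\rho)$ variables $I_i,I_i'$, and a uniform element $V_i=(V_{i,0},\dots,V_{i,a-1})$ of $\mathcal V$. For $\vartheta:\mathcal V\to\{\pm1\}$ let $\sigma_i=\zeta_i\zeta_{i-1}\vartheta(V_i)^{I_i}$ and
\begin{equation}\label{hard}
S_i=\frac{1+\sigma_i}2+2I_i+4I_i'+8\Big(\sum_{j=0}^{a-1}I_{i-j}V_{i-j,j}+A\,I_{i-1}'\zeta_{i-1}\Big).
\end{equation}
Let $X_i=S_i+\xi_i$, with $\xi_i$ uniform on $(-1/2,1/2)$.

We have $\|I_iV_{i,j}\|_q\le\chi^j$ and $\|AI_i'\|_q\le1$, so $\|S_i\|_q\le23/(1-\chi)$. The dependence measure is at most $46/(1-\chi)$ at lags $0$ and $1$, and at most $16\chi^j$ at lags $j\ge2$. With $\mu=\E S_0$ and $G=S-\mu$, the process belongs to $\CC(q,\chi,M_0)$ for every $\vartheta$. Rounding $X_i$ gives $S_i$. Division by $8$ with remainder then gives $\sigma_i,I_i,I_i'$ and the bracket in \eqref{hard}.

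Let $\ell=\lfloor1/\rho\rfloor$, so that $a=o(\ell)$ and $\ell=o(n)$. Let $\mathcal E_0$ be the observable event on which
\begin{itemize}
\item $I_m'=1$;
\item exactly one $s\in(m-5\ell,m)$ has $I_s'=1$, and $s\in(m-4\ell,m-3\ell]$;
\item exactly one $t\in(m-5\ell,m]$ has $I_t=1$, and $t\in(m-2\ell,m-\ell]$.
\end{itemize}
Its probability is at least $\rho(\ell\rho)^2(1-\rho)^{10\ell}\ge c\rho$. On $\mathcal E_0$ the value $S_{s+1}$ reveals $\zeta_s$, and $S_t^{t+a-1}$ reveals $V_t$. For known $\vartheta$ the data therefore determine
\[
\zeta_m=\zeta_s\,\vartheta(V_t)\prod_{i=s+1}^m\sigma_i .
\]
It follows that $X^*=x_0+8A\zeta_m$ on $\mathcal E_0$, where the constant $x_0$ does not depend on $\vartheta$.

Let $\mathcal E\subset\mathcal E_0$ be the event on which, in addition, $V_i\ne V_t$ for all $i\in\{1,\dots,m\}\setminus\{t\}$. Then $\PP(\mathcal E)\ge\PP(\mathcal E_0)/2$. Draw the values of $\vartheta$ as independent uniform signs. Condition on a value of $(I,I',V,\xi)$ in $\mathcal E$, and flip $\vartheta(V_t)$ together with $\zeta_t,\dots,\zeta_m$. This preserves the conditional law and leaves $X_1^m$ unchanged, but it changes $X^*$ by $16A$. Hence every forecast has average risk at least
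\[
64A^2\,\PP(\mathcal E)\ge c\,e^{-(q-2)b}.
\]
Since $\delta$ is arbitrary, the proof is complete. \qed

\subsection{Proof of Theorem \ref{thm3}}

Part (a) follows from Theorem \ref{thm1}(b), \eqref{risk} and \eqref{convert}.

In part (b), inequality \eqref{convert} holds for every $q$. It therefore suffices to bound $\mathcal R_n$ from below and $\mathcal H_n$ from above. For the lower bound take $G=0$, and either $\mu=0$ or $\mu(t)=M(n^{-1/3}-|t-u|)^+$. The two laws have bounded Kullback--Leibler divergence, and the values of $X^*$ differ by at least $cn^{-1/3}$. The two-point method gives $\mathcal R_n\ge cn^{-2/3}$.

For the upper bound we use the predictor \eqref{pred} with $N=\lfloor n^{2/3}\rfloor$ and a different alphabet. Fix $\delta\in(0,1/3)$.

\emph{Step 1: the block law.} The letters are now the points $w=j/\log n$ with $j\in\mathbb Z$ and $|j|\le\log^2n$, all of size zero. Let $\varphi_v$ be the centered normal density with variance $v$. Put $\psi_w=\varphi_{1/2}(\cdot-w)$, and let $\pi_s(w)$ be proportional to $\varphi_{1/2}(w-s)$. We have
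\[
\varphi_{1/2}(x-w)\varphi_{1/2}(w-s)=\varphi_1(x-s)\,\varphi_{1/4}\big(w-(x+s)/2\big).
\]
By Poisson summation, the Riemann sums of $\varphi_{1/4}$ and $\varphi_{1/2}$ with mesh $1/\log n$ equal $1+O(e^{-c\log^2n})$, uniformly in the shift. For $|s|\le M$, the grid points with $|w|>\log n$ carry mass $O(e^{-c\log^2n})$. Hence
\[
\Big\|\sum_w\pi_s(w)\psi_w-\varphi_1(\cdot-s)\Big\|_{L^1}\le n^{-2}.
\]
Proposition \ref{rank} thus holds for this alphabet with $\epsilon=0$ and an additional error $\ell n^{-2}$.

Choose $k=\lceil\sqrt{\log n}\,\rceil$, $B=(k+2)a$, $L=1$, $J=\lceil n^{2/3-\delta}/B\rceil$ and $R=\lceil n^\delta\rceil$. Then $K$ and $r$ are $n^{o(1)}$. All blocks lie within distance $CN$ of $m$. Given the innovations, a block and its frozen version are Gaussian with identity covariance. Their means differ in Euclidean norm by at most $C\sqrt\ell\,N/n=O(n^{-\delta/2})$. So $e_0\to0$, and the right-hand side of \eqref{oracle} tends to zero. Thus \eqref{chain} holds for all $Q$ outside an event of probability $1/n$.

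\emph{Step 2: forgetting.} We use a standard minorization argument [compare Del Moral and Guionnet (2001)]. Divide time into groups of length $a$, the last of which ends at $m$, and let $U_j$ be the innovations in group $j$. Condition on $X_{m-d+1}^m$ or on $X_1^m$. In both cases $(U_j)$ is a Markov chain, and the last $\lfloor d/a\rfloor$ transitions are the same. They are proportional to
\[
\Psi_j(x,y)H_j(y)P_U(dy),
\]
where $\Psi_j$ is the likelihood of group $j$ and $H_j$ is that of the later groups. Since the signal is bounded by $M$,
\[
\frac{\inf\Psi_j}{\sup\Psi_j}\ge\kappa_j:=\prod_{i\text{ in group }j}e^{-(|\xi_i|+2M)^2/2}.
\]
Each transition therefore contracts the $L^1$ distance by the factor $1-\kappa_j$. The $\kappa_j$ are positive, independent and identically distributed, and $X_{m+1}$ depends on the past only through the last $U_j$. It follows that $p^*$ is within $1/n$, in expected $L^1$ distance, of the conditional density given $X_{m-d+1}^m$. The same is true for the frozen process.

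Let $\bar p(\cdot\mid y)$ be the conditional density of $Y_{m+1}$ given $Y_{m-d+1}^m=y$. By \eqref{pert} and \eqref{cond1},
\begin{equation}\label{forget}
\E\|p^*-\bar p(\cdot\mid X_{m-d+1}^m)\|_{L^1}\le Cd^2/n .
\end{equation}

\emph{Step 3: change of measure.} Fix $Q$ satisfying \eqref{chain}; recall that $Q$ is independent of the last $N$ observations. Let $F\in[0,2]$ denote $h^2(\hat p,\bar p)$, regarded as a function of these $N$ observations. Apply \eqref{convex} to the frozen process with this fixed $Q$. Then \eqref{chain} and Step 2 give $\E F(Y)\le C\log^3n/\ell$.

Given the innovations, the last $N$ values of $X$ and of $Y$ are Gaussian, and their means differ in norm by at most $MN^{3/2}/n\le M$. Each moment of the likelihood ratio is therefore bounded. By H\"older's inequality,
\[
\E F(X)\le C_\delta\,(\E F(Y))^{1-\delta}.
\]
Since $\ell\ge n^{2/3-\delta}$ and $\delta$ is arbitrary, this and \eqref{forget} prove the assertion. \qed

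\subsection{Proof of Proposition \ref{neg}}

(a) Use \eqref{hard} with $I_i\equiv0$, $\rho=1/(2p)$ and $A=\lfloor\rho^{-1/q}\rfloor$. Consider the event that $I_m'=1$, that $I_i'=0$ on $[m-p,m)$, and that $I_i'=1$ somewhere in $[m-2p,m-p)$. It has probability at least $c/p$, and on it $X^*=x_0+8A\zeta_m$. On this event, flipping all $\zeta_i$ leaves $X_{m-p+1}^m$ unchanged. The risk of any $F$ is therefore at least $cA^2/p$.

(b) The construction is a signed variant of the measure of Shearer (1985). Let $\ell=\lceil\log_2n\rceil+2$ and $\vartheta:\{1,2\}^{\ell-1}\to\{\pm1\}$. For a sequence $(s_i)$ in $\{\pm1,\pm2\}$, give the interval $(i-\ell,i]$ the weight
\[
z_i=\frac1{4\ell}\,\vartheta(|s_{i-\ell+1}|,\dots,|s_{i-1}|)\prod_{j=i-\ell+1}^i\operatorname{sign}s_j .
\]
Let $Z_j$ be the sum, over all families of disjoint intervals of this form in $[1,j]$, of the product of their weights. Then $Z_j=1$ for $0\le j<\ell$, and $Z_j=Z_{j-1}+z_jZ_{j-\ell}$ for $j\ge\ell$. Induction gives
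\[
1/2\le Z_{j-\ell}/Z_{j-1}\le2,\qquad|Z_j/Z_{j-1}-1|\le1/(2\ell).
\]
In particular $Z_j>0$. Averaging over the sign of $s_i$ removes all families that cover $i$. What remains is a product of the corresponding sums to the left and to the right of $i$. Hence $\PP(S_1^j=s_1^j)=4^{-j}Z_j$ defines a stationary $1$-dependent process, and the $|S_i|$ are independent and uniform. With $v=(|S_{m-\ell+2}|,\dots,|S_m|)$,
\[
X^*=\frac3{8\ell}\,\vartheta(v)\,\frac{Z_{m+1-\ell}}{Z_m}\prod_{j=m-\ell+2}^m\operatorname{sign}S_j,\qquad|X^*|\ge\frac3{16\ell}.
\]
With probability at least $1-n2^{1-\ell}\ge1/2$, the string $v$ has not occurred earlier. In that case flipping $\vartheta(v)$ leaves $Z_1,\dots,Z_m$ unchanged and reverses the sign of $X^*$. Under a uniform prior on $\vartheta$, every forecast thus has risk at least $c/\ell^2$.

(c) Let $\varepsilon_i$ consist of a uniform sign $\zeta_i$, a Bernoulli$(1/2)$ variable $I_i$ and a uniform variable $U_i$ on $[0,1)$, all independent. Divide $[0,1)$ into $2n$ equal cells. On each cell let $\vartheta$ take the values $1$ and $-1$ on the two halves, in an order chosen independently at random. Put
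\[
X_i=(1-I_i)\,\zeta_i(2+U_i)+I_i\,\vartheta(U_{i-1}).
\]
For every $\vartheta$ we have $\E(X_{i+1}\mid\FF_i)=\vartheta(U_i)/2$ and $\E X_i\vartheta(U_i)=0$, so the process belongs to $\CC$. If $I_m=0$, then $X_m$ reveals $U_m$, and $X^*=\vartheta(U_m)/2$. With probability at least $1/4$, we have $I_m=0$ and the cell of $U_m$ contains none of $U_0,\dots,U_{m-1}$. Flipping $\vartheta$ on this cell then leaves the data unchanged and reverses the sign of $X^*$. Hence $\mathcal R_n(\CC)\ge1/16$. \qed

\section*{References}
\begingroup\small\parindent0pt\parskip2pt

Aaronson, J., Gilat, D., Keane, M. and de Valk, V. (1989). An algebraic construction of a class of one-dependent processes. \emph{Ann. Probab.} 17, 128--143.

Algoet, P. (1992). Universal schemes for prediction, gambling and portfolio selection. \emph{Ann. Probab.} 20, 901--941.

Dahlhaus, R. (1997). Fitting time series models to nonstationary processes. \emph{Ann. Statist.} 25, 1--37.

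Das, S. and Politis, D. N. (2021). Predictive inference for locally stationary time series with an application to climate data. \emph{J. Amer. Statist. Assoc.} 116, 919--934.

de Valk, V. (1993). Hilbert space representations of $m$-dependent processes. \emph{Ann. Probab.} 21, 1550--1570.

Del Moral, P. and Guionnet, A. (2001). On the stability of interacting processes with applications to filtering and genetic algorithms. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 37, 155--194.

Dette, H. and Wu, W. (2020). Prediction in locally stationary time series. arXiv:2001.00419.

Devroye, L. and Lugosi, G. (2001). \emph{Combinatorial Methods in Density Estimation}. Springer.

Ding, X. and Zhou, Z. (2023). Auto-regressive approximations to non-stationary time series, with inference and applications. \emph{Ann. Statist.} 51; arXiv:2112.00693.

Giraud, C., Roueff, F. and S\'anchez-P\'erez, A. (2015). Aggregation of predictors for nonstationary sub-linear processes and online adaptive forecasting of time varying autoregressive processes. \emph{Ann. Statist.} 43, 2412--2450.

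Goldberg, P. W. and Jerrum, M. R. (1995). Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. \emph{Machine Learning} 18, 131--148.

Han, Y., Jiang, T. and Wu, Y. (2024). Prediction from compression for models with infinite memory, with applications to hidden Markov and renewal processes. arXiv:2404.15454.

Herbster, M. and Warmuth, M. K. (1998). Tracking the best expert. \emph{Machine Learning} 32, 151--178.

Hsu, D., Kakade, S. M. and Zhang, T. (2012). A spectral algorithm for learning hidden Markov models. \emph{J. Comput. System Sci.} 78, 1460--1480.

Jaeger, H. (2000). Observable operator models for discrete stochastic time series. \emph{Neural Comput.} 12, 1371--1398.

Kley, T., Preu\ss, P. and Fryzlewicz, P. (2019). Predictive, finite-sample model choice for time series under stationarity and non-stationarity. \emph{Electron. J. Stat.} 13, 3710--3774.

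Li, C. T. and El Gamal, A. (2017). Distributed simulation of continuous random variables. \emph{IEEE Trans. Inform. Theory} 63, 6329--6343.

Marton, K. and Shields, P. C. (1994). Entropy and the consistent estimation of joint distributions. \emph{Ann. Probab.} 22, 960--977.

Morvai, G., Yakowitz, S. and Gy\"orfi, L. (1996). Nonparametric inference for ergodic, stationary time series. \emph{Ann. Statist.} 24, 370--379.

Ornstein, D. S. (1978). Guessing the next output of a stationary process. \emph{Israel J. Math.} 30, 292--296.

Roueff, F. and S\'anchez-P\'erez, A. (2018). Prediction of weakly locally stationary processes by auto-regression. \emph{ALEA} 15; arXiv:1602.01942.

Sharan, V., Kakade, S., Liang, P. and Valiant, G. (2018). Prediction with a short memory. \emph{Proc. 50th ACM Symposium on Theory of Computing}.

Shearer, J. B. (1985). On a problem of Spencer. \emph{Combinatorica} 5, 241--245.

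Vogt, M. (2012). Nonparametric regression for locally stationary time series. \emph{Ann. Statist.} 40, 2601--2633.

Warren, H. E. (1968). Lower bounds for approximation by nonlinear manifolds. \emph{Trans. Amer. Math. Soc.} 133, 167--178.

Willems, F. M. J. (1996). Coding for a binary independent piecewise-identically-distributed source. \emph{IEEE Trans. Inform. Theory} 42, 2210--2217.

Wu, W. B. (2005). Nonlinear system theory: another look at dependence. \emph{Proc. Natl. Acad. Sci. USA} 102, 14150--14154.

Yang, Y. and Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. \emph{Ann. Statist.} 27, 1564--1599.

Yatracos, Y. G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. \emph{Ann. Statist.} 13, 768--774.

Zhou, Z. and Wu, W. B. (2009). Local linear quantile estimation for nonstationary time series. \emph{Ann. Statist.} 37, 2696--2729.
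\endgroup

\end{document}
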